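# Two-stage stochastic equilibrium problems with a nonmonotone affine second stage: when do sampled games have Nash equilibria?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies sample average approximation of two-stage stochastic equilibrium problems whose second stage is an affine variational inequality that may have several solutions. Each leader plans for the best or the worst solution, so the sampled costs can be discontinuous. We assume that the random right-hand side has a continuous density and that the true game has a unique, interior, nondegenerate equilibrium. Existence in the game with $N$ samples is then governed by the number $m$ of first-stage variables and a Gaussian persistence exponent $\beta$. If $\beta>m$, the probability that an $o(N^{-2/3})$-equilibrium exists tends to zero. If $\beta<m$, the coupling between the stages is sufficiently random, and all leaders have jumps which do not cancel, then polynomially many $O(1/N)$-equilibria exist with probability bounded away from zero. For a generic second-stage matrix, random coupling and suitably shared jumps, we prove that $\beta<m$ when all leaders have the same attitude, and that $\beta>m$ when one optimist faces one pessimist. In this setting, for optimists with smooth costs whose jumps have a nonzero mean effect, the equilibria obtained are exact.

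**Keywords:** stochastic equilibrium problems with equilibrium constraints; sample average approximation; optimistic and pessimistic leaders; persistence exponent

**AMS Subject Classifications:** 90C15; 91A65; 90C33; 60G60

## 1. Introduction

Zhang and Xu [20] formulated a general two-stage stochastic equilibrium problem with equilibrium constraints (SEPEC). They pointed out that a leader who faces several second-stage equilibria may be optimistic or pessimistic, and that different leaders may have different attitudes. Their analysis of sample average approximation (SAA) sets this aside by assuming a unique second-stage equilibrium. It also takes a sequence of solutions of the sampled games as given. This article removes the uniqueness assumption, for affine second stages, and asks whether the sampled games have equilibria at all.

We first review related work. Deterministic multi-leader games need not have an equilibrium, as Pang and Fukushima [10] showed. The usual existence theorems rely on convexity, as in DeMiguel and Xu [5], or on a potential, as in Kulkarni and Shanbhag [8]. Consistency of SAA was studied by Shapiro [13] for one leader and by Xu and Zhang [19] for stochastic Nash games. More recently, Tian and Royset [16] proved uniform laws for subdifferentials without Clarke regularity. Wang, Díaz and Jiang [18] showed by a second-moment argument that sampling can create spurious local minima in a nonsmooth problem. The last two works concern Lipschitz functions. When a second-stage equilibrium can appear or disappear, the sampled costs have jumps.

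Estimators that minimize criteria with jumps follow the cube-root asymptotics of Kim and Pollard [7]. That theory locates approximate equilibria, but does not decide existence. The closest precedent for our conclusions is the work of Rinott and Scarsini [11] on finite random games, in which the sign of the dependence between players' payoffs determines whether pure equilibria are rare or abundant. Their payoffs are independent across strategy profiles. In a sampled SEPEC the same scenarios enter every profile, and dependence extends over all distances from $N^{-1}$ to $N^{-1/3}$.

Our standing assumptions are a continuous density for the random right-hand side and a unique, interior, nondegenerate equilibrium of the true game (Assumption 2.1). The number of leaders and the dimensions of their decisions are arbitrary. We prove the following.

1. *A threshold* (Theorem 4.2). The jumps determine an exponent $\beta$. If $\beta$ exceeds the number $m$ of first-stage variables, then with probability tending to one there is not even an $o(N^{-2/3})$-equilibrium. If $\beta<m$, then for each $\beta'\in(\beta,m)$ there are $N^{2(m-\beta')/3}$ separated $O(1/N)$-equilibria, with probability bounded away from zero. The second statement requires random coupling between the stages, jumps for every leader (Assumption 2.2), and a non-cancellation condition.
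2. *Exact equilibria* (Theorem 4.3). These points can be taken to be exact global Nash equilibria if the second-stage matrix is generic, the leaders are optimistic, their costs are smooth, and the jumps have a nonzero mean effect. No potential is needed.
3. *The role of attitudes* (Theorems 4.1 and 4.4). Suppose that the second-stage matrix is generic, Assumption 2.2 holds, and two leaders share jumps in the sense of Definition 2.1. Then $\beta<m$ if all leaders have the same attitude, and $\beta>m$ in a game between one optimist and one pessimist.

In particular, changing one leader's attitude can leave the true costs unchanged up to constants and still move the sampled game across the threshold.

Section 2 presents the model and Section 3 a source problem. Section 4 contains the analysis of SAA, and Section 5 concludes.

We write $|\cdot|$ for the Euclidean norm and $a\cdot u$ for the scalar product. The letters $c$ and $C$ denote positive constants which do not depend on $N$ and may change from line to line. Probability spaces are complete, so the suprema over Euclidean parameters used below are measurable.

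## 2. The model

There are $M\ge2$ leaders. Leader $i$ chooses $x_i$ in a compact convex set $X_i\subset\mathbb R^{m_i}$. Put $X=\prod_iX_i$ and $m=\sum_im_i$. Let $E_i\subset\mathbb R^m$ be the subspace of leader $i$'s coordinates, and let $a_i$ denote the projection of a vector $a$ on $E_i$. The second-stage equilibria are the solutions of
$$0\in Ay+Bx-q+\mathcal N_Q(y). \tag{1}$$
Here $Q\subset\mathbb R^k$ is a nonempty polytope, $\mathcal N_Q$ is its normal cone, and $A$ is a fixed matrix with no monotonicity requirement. A scenario is $\xi=(\zeta,q)$, and $B=B(\zeta)$. The solution set $Y(x,\xi)$ of (1) is nonempty and compact. Define
$$v_i(x,\xi)=\min_{y\in Y(x,\xi)}f_i(x,y,\xi)\qquad\text{or}\qquad v_i(x,\xi)=\max_{y\in Y(x,\xi)}f_i(x,y,\xi),$$
according as leader $i$ is *optimistic* or *pessimistic*. For an independent sample $\xi^1,\dots,\xi^N$, the true and sampled costs are
$$\vartheta_i(x)=\mathbb E[v_i(x,\xi)],\qquad \vartheta_i^N(x)=\frac1N\sum_{l=1}^Nv_i(x,\xi^l).$$
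Put
$$\Gamma_N(x)=\max_i\ \sup_{w\in E_i,\ x+w\in X}\big[\vartheta_i^N(x)-\vartheta_i^N(x+w)\big].$$
A point $x\in X$ is an *$\varepsilon$-equilibrium* of the sampled game if $\Gamma_N(x)\le\varepsilon$. It is a Nash equilibrium if $\Gamma_N(x)=0$.

**Assumption 2.1**

(a) *$B$ is bounded. Given $\zeta$, the vector $q$ has a continuous density $\varphi(\cdot\,|\zeta)$. These densities and their supports are uniformly bounded.*

(b) *Each $f_i$ is measurable and bounded, and is Lipschitz in $(x,y,q)$ uniformly in $\zeta$.*

(c) *The true game has a unique Nash equilibrium $x^*$. It is interior to $X$, and each $x_i^*$ is the only best response to $x_{-i}^*$. The functions $\vartheta_i$ are $C^2$ near $x^*$. The Jacobian of $(\nabla_{x_i}\vartheta_i)_i$ at $x^*$ is nonsingular and has positive definite diagonal blocks.*

This assumption holds throughout. After translating and rescaling $x$, and translating $q$ accordingly, we take $x^*=0$ and $\|B\|\le1$.

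### 2.1. *Jumps of the second-stage value*

We use the cell decomposition behind Robinson's normal map [12]. For a face $F$ of $Q$, let $\mathcal N_F$ be the normal cone on its relative interior. The graph of $\mathcal N_Q$ is the union of the $k$-dimensional *cells* $F\times\mathcal N_F$. Their facets, called *walls*, are the sets $F'\times\mathcal N_F$ with $F'$ a facet of $F$. Equation (1) asks for a point $(y,n)$ of this graph with
$$\Psi(y,n):=Ay+n=q-Bx .$$

The image of a cell under $\Psi$ either lies in a hyperplane or is a full-dimensional polyhedron on which the inverse is affine. Let $\mathcal H$ consist of one hyperplane for each image of the first kind and the facet hyperplanes of the others. On each component of the complement of $\bigcup\mathcal H$, the solutions are finitely many affine functions of $q-Bx$. Hence $v_i$ is uniformly Lipschitz in $(x,q)$ as long as $q-Bx$ stays in one component.

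A *mark* is a triple $\omega=(H,\zeta,z)$ such that $H\in\mathcal H$ and $z$ lies on $H$ and on no other member of $\mathcal H$. We restrict $z$ to a fixed ball containing a unit neighbourhood of the supports in Assumption 2.1. For each mark choose, measurably, a unit normal $\nu$ to $H$, and set
$$a(\omega)=B^T\nu,\qquad h_i(\omega)=\lim_{\tau\downarrow0}\big[v_i(0,(\zeta,z-\tau\nu))-v_i(0,(\zeta,z+\tau\nu))\big].$$
Thus, in the scenario with $q=z+t\nu$ and $t$ small, leader $i$'s cost jumps by about $h_i$ when $a\cdot x$ rises past $t$.

Let $\lambda$ be the finite measure on marks formed from counting measure on $\mathcal H$, the law of $\zeta$ and surface measure on $H$. The *jump measure* is $d\mu=\varphi(z|\zeta)\,d\lambda$.

**Definition 2.1** The jumps are *concordant* if $h_ih_j\ge0$ $\mu$-a.e. for all $i\ne j$, and *discordant* if $h_ih_j\le0$ $\mu$-a.e. for all $i\neq j$. Two leaders $i\ne j$ are *linked* if, for some choice of normals, the image of $|h_ih_j|\mu$ under $\omega\mapsto(a_i,a_j)$ dominates a nonzero product measure on $E_i\times E_j$.

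For example, two leaders are linked if this image has a density bounded away from zero on some open set.

We say that $A$ is in *general position* if $\Psi$ is injective on each cell and maps no two walls into the same hyperplane.

**Lemma 2.1** *All matrices outside a proper algebraic set are in general position. For a matrix in general position, the jumps are concordant if all leaders have the same attitude. They are discordant if $M=2$ and the attitudes differ.*

*Proof* Write $L_F$ for the direction space of $F$. Outside a proper algebraic set of matrices, the form $(\nu,y)\mapsto\nu^TAy$ is nondegenerate on any prescribed finite list of pairs of subspaces of equal dimension. Nondegeneracy on $L_F\times L_F$ gives injectivity on the cell of $F$.

Suppose that distinct walls $F'\times\mathcal N_F$ and $G'\times\mathcal N_G$ are mapped into a hyperplane with normal $\nu$. Then $\nu\in L_F\cap L_G$, and $\nu^TAy$ is constant on $F'\cup G'$. If $F'=G'$, then $\nu\in L_{F'}$, which contradicts nondegeneracy on $L_{F'}\times L_{F'}$. Otherwise we may suppose that $G'$ has a vertex outside $F'$. The affine hull of that vertex and $F'$ has a direction space $U$ of dimension $\dim F$, and the form is degenerate on $L_F\times U$. Only finitely many such pairs occur, which proves the first assertion.

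Now fix a mark. A solution branch which exists on only one side of $H$ near $z$ ends on the unique wall mapped into $H$. That wall contains at most one preimage of $z$. The two one-sided limits of the solution set therefore differ by at most one point, so one contains the other. Passing to the larger set cannot raise an optimist's cost or lower a pessimist's cost. ■

The existence results require the following assumption.

**Assumption 2.2**

(a) *There is $\alpha\in(0,1]$ such that $\mathrm{Prob}\{|\nu^TBe|\le\delta\}\le C\delta^\alpha$ for all $\delta>0$, all unit vectors $e\in\mathbb R^m$ and all unit normals $\nu$ of members of $\mathcal H$.*

(b) *$\mu\{h_i\ne0\}>0$ for every $i$.*

Part (a) holds if $B$ has a bounded density. We also use a non-cancellation condition for a set $I$ of leaders.

**(P)** *There is a bounded measurable function $\gamma(\omega)$ such that $\int\gamma h_i\,g(a)\,d\mu\ge\int h_i^2g(a)\,d\mu$ for all $i\in I$ and all bounded measurable $g\ge0$.*

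Unless stated otherwise, $I$ contains all leaders. Condition (P) holds for a single leader, with $\gamma=h_i$, and for concordant jumps, with $\gamma=\sum_ih_i$. It also holds if the conditional second-moment matrix $\Sigma(a)$ of $h$ given $a$ is uniformly positive definite, with $\gamma=Ch^T\Sigma(a)^{-1}(1,\dots,1)^T$.

### 2.2. *The limit game and its exponent*

Let $\mathbb W$ be Gaussian white noise with intensity $\mu(d\omega)\,dt$, and define
$$W_i(u)=\int h_i\,\big(\mathbf 1_{\{t<a\cdot u\}}-\mathbf 1_{\{t<0\}}\big)\,d\mathbb W,\qquad u\in\mathbb R^m.$$
This is Chentsov's construction [3] of a Lévy Brownian field, with vector weights. Its covariance is
$$\mathbb E[W_i(u)W_j(u')]=\int_{\{(a\cdot u)(a\cdot u')>0\}}h_ih_j\min(|a\cdot u|,|a\cdot u'|)\,d\mu. \tag{2}$$
The field $W$ has stationary increments, and $W(r\,\cdot)$ has the law of $\sqrt r\,W$. We use a version which is locally Hölder of every order below $1/2$.

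The *limit game* has costs $\frac12u^T\nabla^2\vartheta_i(0)u+W_i(u)$ on $\mathbb R^m$. Its gap function $\Gamma$ is defined in the same way as $\Gamma_N$. For a set $I$ of leaders put
$$p_I(\delta)=\mathrm{Prob}\big\{W_i(w)\ge-\sqrt\delta-|w|\ \text{ for all } i\in I,\ w\in E_i,\ |w|\le1\big\}.$$
Write $p(\delta)$ when $I$ contains all leaders. The *persistence exponent* is
$$\beta=\liminf_{\delta\downarrow0}\frac{\log p(\delta)}{\log\delta}\in[0,\infty].$$
Informally, $p(\delta)$ is the chance that a given point is an equilibrium at resolution $\delta$. There are about $\delta^{-m}$ points to try, which suggests comparing $\beta$ with $m$.

## 3. A source problem

Two suppliers choose price adjustments $x_1,x_2\in[-1,1]$ for the components of a network technology. If a fraction $y\in[0,1]$ of users adopts it, the net cost of adoption is $Bx-q-y$. This is (1) with $k=1$, $Q=[0,1]$ and $A=-1$, which is in general position. With $z=q-Bx$, no adoption is an equilibrium when $z\le0$, full adoption is one when $z\ge-1$, and $y=-z$ is one in between. Let
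$$f_1=x_1^2+x_1x_2-\theta_1y,\qquad f_2=x_2^2-x_1x_2-\theta_2y.$$
Take $B$, $\theta$ and $q$ independent. Let $B$ be uniform on $[0,\frac12]^2$ and $\theta$ uniform on $[-1,2]^2$. Let $q$ have a continuous, compactly supported density equal to $1/8$ on $[-3,3]$.

Depending on its attitude and the sign of $\theta_i$, supplier $i$ plans for $y=\mathbf 1_{\{z\ge-1\}}$ or for $y=\mathbf 1_{\{z>0\}}$. In either case the conditional mean of $y$ is a constant minus $Bx/8$. Up to constants, the true costs are therefore
$$x_1^2+x_1x_2+\tfrac1{64}(x_1+x_2),\qquad x_2^2-x_1x_2+\tfrac1{64}(x_1+x_2),$$
*whatever the attitudes are*. This game is strongly monotone and has no weighted potential. Its equilibrium is $(-1/320,-3/320)$.

Assumptions 2.1 and 2.2 hold. The suppliers share a jump when $\theta_1\theta_2>0$ if their attitudes agree, and when $\theta_1\theta_2<0$ if they differ. The entries of $B$ are independent of each other and of $\theta$, so the suppliers are linked in both cases. Finally, $\int h_ia_i\,d\mu=1/64$.

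Theorem 4.4 will show that, for two optimists, the sampled game has at least $N^c$ exact Nash equilibria with probability bounded away from zero. If one supplier is pessimistic instead, the probability that it has any Nash equilibrium tends to zero.

## 4. Sample average approximation

### 4.1. *Reduction to the jumps*

Put $s=N^{-1/3}$ and $\varrho=s\log N$. Let $d(x,\xi)$ be the distance from $q-Bx$ to $\bigcup\mathcal H$. For $|x-x'|\le\delta$ we have
$$|v_i(x,\xi)-v_i(x',\xi)|\le C\delta+C\mathbf 1_{\{d(x,\xi)\le\delta\}},\qquad \mathrm{Prob}\{d(x,\xi)\le\delta\}\le C\delta. \tag{3}$$

Call a scenario *simple* if exactly one member of $\mathcal H$ is within $\varrho$ of $q$, and *multiple* if at least two are. A simple scenario is described by a pair $(\omega,t)$ with $q=z+t\nu$ and $|t|\le\varrho$. The simple scenarios in the sample have intensity $N\varphi_N(\omega,t)\lambda(d\omega)\,dt$. The functions $\varphi_N$ are uniformly bounded, and for each mark
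$$\sup_{|t|\le\varrho}|\varphi_N(\omega,t)-\varphi(z|\zeta)|\to0. \tag{4}$$
For a set $\mathcal A$ of pairs $(\omega,t)$, let $I_i(\mathcal A;x)$ be the sum of $h_i\mathbf 1_{\{t<a\cdot x\}}$ over the simple scenarios in $\mathcal A$, minus its expectation. We omit $\mathcal A$ when all simple scenarios are used.

The point process of simple and multiple scenarios is within $O(\varrho)$, in total variation, of the Poisson process with the same intensity [1]. We call the latter the *Poisson model*.

We need two standard facts about Poisson sums. Suppose that the intensity has mass at most $\bar n$, where $\bar n\ge1$. Let $\mathcal F$ be a uniformly bounded Vapnik–Chervonenkis (VC) class whose members satisfy $\int f^2\le\sigma^2\bar n$ with respect to the intensity. The centred sums $\overline\Pi f$ then satisfy
$$\mathbb E\sup_{f\in\mathcal F}|\overline\Pi f|\le C\sqrt{\bar n}\,(\sigma^2+1/\bar n)^{1/4}. \tag{5}$$
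This is a weak form of [6, Proposition 2.1], obtained by padding the intensity to mass $\bar n$ and conditioning on the number of points.

Next, suppose that the intensities divided by $\bar n\to\infty$ have uniformly bounded, a.e. convergent densities with respect to a fixed finite measure. Then $\overline\Pi/\sqrt{\bar n}$ converges in law, in the supremum norm over $\mathcal F$, to the corresponding white-noise integral. Lindeberg's theorem gives the finite-dimensional limits, and (5) gives asymptotic equicontinuity. All classes below are built from a bounded number of half-spaces in $(a,t)$ and fixed bounded functions, so both facts apply.

**Lemma 4.1** *Let $R_i=N(\vartheta_i^N-\vartheta_i)-I_i$. There is a constant $C_0$ such that, for every $\eta>0$, with probability tending to one,*
$$|R_i(x)-R_i(x')|\le C_0+\eta\sqrt{N|x-x'|}\qquad\text{for all } i \text{ and all } |x|,|x'|\le\varrho .$$

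*Proof* Fix $x,x'$ and put $\delta=|x-x'|$. The increment of $R_i$ is a centred sum of $N$ independent bounded terms. Before centring, each term is almost surely bounded in absolute value by
$$C\delta+C\varrho\,\mathbf 1_{\{d(x,\xi)\le\delta\}}+C\,\mathbf 1_{\{\xi\text{ multiple},\ d(x,\xi)\le\delta\}},$$
because the actual jump in a simple scenario differs from $h_i$ by $O(\varrho)$. For large $N$, the last event confines $q$ to the intersection of two nonparallel slabs of widths $O(\delta)$ and $O(\varrho)$. The variance of the sum is thus at most $V=CN\varrho\delta$.

By Bennett's inequality, the sum exceeds $\tau=C_1+\eta\sqrt{N\delta}$ in absolute value with probability at most $2\exp\{-c\tau\log(1+c\tau/V)\}$. If $\delta\le N^{-0.9}$, then $V\le N^{-0.2}$, and the bound is $O(N^{-4m-1})$ for a suitable $C_1$. If $\delta>N^{-0.9}$, then $\tau\ge\eta N^{0.05}$ and $\tau/V\ge c\eta(\log N)^{-3/2}$, so the bound decays faster than any power of $N$. We may therefore take a union bound over all pairs in an $N^{-2}$-net with at most $N^{2m}$ points.

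By (3), with probability $1-O(N^{-2})$ no net point $x$ has more than $2m+1$ scenarios with $d(x,\xi)\le N^{-2}$. Rounding to the net then changes $R_i$ by at most a constant. ■

The next result adapts the argument of Kim and Pollard [7] to games.

**Proposition 4.1** *The function $\Gamma$ almost surely attains its minimum, and $N^{2/3}\inf_X\Gamma_N$ converges in law to $\min\Gamma$. If $\varepsilon_N=O(N^{-2/3})$, all $\varepsilon_N$-equilibria lie within $O_p(N^{-1/3})$ of $x^*$.*

*Proof* Put $D_i(x)=(\vartheta_i^N-\vartheta_i)(x)-(\vartheta_i^N-\vartheta_i)(0)$. By (3), the functions $v_i(x,\cdot)-v_i(0,\cdot)$ with $|x|\le\delta$ have an envelope of $L^2$ norm $C\sqrt\delta$. They are covered by $(C/\epsilon)^{2m}$ brackets of size $\epsilon\sqrt\delta$. Hence $\mathbb E\sup_{|x|\le\delta}|D_i(x)|\le C\sqrt{\delta/N}$ by [17, Theorem 2.14.2]. Markov's inequality on dyadic shells gives, for $\eta>0$ and $L\ge1$,
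$$\mathrm{Prob}\big\{|D_i(x)|\le\eta\max(|x|,Ls)^2\text{ for all }i\text{ and }x\in X\big\}\ge1-\frac{C}{\eta L^{3/2}}. \tag{6}$$

Assumption 2.1(c) has two consequences. First, for $x$ near $0$ and every feasible $w\in E_i$,
$$\vartheta_i(x+w)-\vartheta_i(x)\ge c_*|w|^2-C|x||w| \tag{7}$$
with $c_*>0$. Second, at each $x\in X$ some leader can gain $c|x|^2$ by a move of length at most $C|x|$. Locally these follow from Taylor's formula, using a gradient step for the second. Elsewhere they follow from compactness, uniqueness and the continuity of $\vartheta_i$, which is implied by (3).

Fix $\eta$ small and consider the event in (6). There $\Gamma_N(0)\le\eta(Ls)^2$, while $\Gamma_N(x)\ge c|x|^2/2$ for $|x|\ge Ls$. For $|x|\le Ls$, moves longer than $CLs$ are unprofitable. This proves the last assertion. It also shows that $\inf\Gamma_N$ can be computed using only $|x|\le Ls$ and $|w|\le CLs$.

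By scaling, (6) also holds for $W$ on $\mathbb R^m$, with $s=1$. So the same localization applies to the limit game. In particular, $\Gamma$ is almost surely finite, lower semicontinuous and coercive.

By (4) and Lemma 4.1, $s^{-2}D(s\,\cdot)$ converges in law to $W$, uniformly on bounded sets. Apply Taylor's formula and the continuous mapping theorem to the localized gaps, and let $L\to\infty$. ■

### 4.2. *The exponent and the sign of the jumps*

Jensen's inequality gives, for an event $E$ and a random variable $U$,
$$\mathbb E[U\mid E]\le\log\mathbb E e^U+\log(1/\mathrm{Prob}(E)). \tag{8}$$
In particular, a centred Gaussian variable of variance $\sigma^2$ has conditional mean at most $\sigma\sqrt{2\log(1/\mathrm{Prob}(E))}$. Now translate $E$ by adding to the noise a function of bounded norm in $L^2(\mu\otimes dt)$. By the Cameron–Martin formula and Jensen's inequality, the translated event has probability at least
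$$\mathrm{Prob}(E)\exp\big\{-C-C\sqrt{\log(1/\mathrm{Prob}(E))}\big\}. \tag{9}$$

**Lemma 4.2** *Let $U\subset\mathbb R^m$ be a subspace and $I$ a set of leaders. Suppose that, with positive probability, there are $u\in U$ and $K<\infty$ such that*
$$W_i(u+w)-W_i(u)\ge-K|w|\qquad(i\in I,\ w\in E_i,\ |w|\le1).$$
*Then $p_I(\delta)\ge\delta^{\dim U+o(1)}$ as $\delta\downarrow0$.*

*Proof* Fix $\epsilon\in(0,\frac12)$. For some deterministic $K\ge1$, with positive probability such a point exists with $|u|\le K$, and $W$ is $(\frac12-\epsilon)$-Hölder with constant $K$ on the ball of radius $|u|+2$. The nearest point of a $\delta$-net in $U$ then satisfies the same inequalities up to an error $2K\delta^{1/2-\epsilon}$. By stationarity of increments and scaling, a given net point does so with probability at most $p_I(4K^4\delta^{1-2\epsilon})$. Sum over the $O(\delta^{-\dim U})$ net points, and let $\epsilon\downarrow0$. ■

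**Lemma 4.3** *Let Assumption 2.2 hold, and let (P) hold for $I$. For all small $\delta$ there is a function, supported in $\{\delta<|t|\le1\}$ and of norm at most $C$, with the following property. Adding it to the noise raises $W_i(w)$, for $i\in I$ and $w\in E_i$, by a nonnegative amount, which is at least $\sqrt\delta+\min(|w|,1)$ when $|w|\ge C\delta$.*

*Proof* The norm of $\gamma_r=r^{-1/2}\gamma\,\mathrm{sgn}(t)\mathbf 1_{\{c_0r<|t|\le2c_0r\}}$ does not depend on $r$. Adding $\gamma_r$ raises $W_i(w)$ by
$$r^{-1/2}\int\gamma h_i\,\big(\min(|a\cdot w|,2c_0r)-c_0r\big)^+d\mu.$$
This is nonnegative by (P). If $c_0\le\frac12$ is small, (P) and Assumption 2.2 show that it is at least $c\sqrt r$ for $|w|\ge r/2$. Take a constant multiple of $\gamma_{\delta/c_0}+\sum_r\sqrt r\,\gamma_r$, where $r$ runs over the powers of $2$ in $[\delta/c_0,1]$. ■

**Theorem 4.1** *Let Assumption 2.2 hold, and suppose that two leaders are linked. Then $\beta<m$ if the jumps are concordant, and $\beta>m$ if they are discordant.*

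*Proof* *Step 1: one leader.* We show that
$$p_{\{i\}}(\delta)=\delta^{m_i+o(1)}. \tag{10}$$
For isotropic fields this exponent is due to Molchan [9]. The function $W_i(u)+|u|^2$ attains its minimum on $E_i$, so Lemma 4.2 gives the lower bound.

For the upper bound, translate the event defining $p_{\{i\}}(\delta)$ by twice the function in Lemma 4.3. On the translated event, $W_i(w)>0$ for all $w\in E_i$ with $C\delta\le|w|\le1$. Consider the corresponding events for the increments of $W_i$ at $C\delta$-separated points in a ball of $E_i$ of radius $1/2$. They are disjoint and equally likely, so each has probability $O(\delta^{m_i})$. Now (9) proves (10).

By scaling, $p(2^{-n})$ is the probability of $\bigcap_iA_i$, where
$$A_i=\{W_i(w)\ge-1-2^{-n/2}|w|\text{ for all }w\in E_i,\ |w|\le2^n\}. \tag{11}$$
By (10), $\prod_i\mathrm{Prob}(A_i)=2^{-mn+o(n)}$. It remains to show that dependence changes this product by an exponential factor.

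*Step 2: a comparison field.* Let leaders 1 and 2 be linked through $\lambda_1\otimes\lambda_2$. For $i=1,2$, the measure $\lambda_i$ has a bounded density $\rho_i$ with respect to the image of $|h_i|\mu$ under $a_i$. In particular it has no atom at $0$. Choose $c_0>0$ and unit vectors $e_i\in E_i$ with $\lambda_i\{a\cdot e_i>2c_0\}>0$. For $j=1,\dots,n$ define
$$Z_{ij}=C_i2^{-j/2}\int\mathrm{sgn}(h_i)\,\rho_i(a_i)\,\mathbf 1_{\{c_02^j<t\le c_02^{j+1}\}}\,d\mathbb W,$$
where $C_i$ makes $Z_i=(Z_{ij})_j$ a standard normal vector. For $w\in E_i$ put $\psi_{ij}(w)=\mathbb E[W_i(w)Z_{ij}]$. Then
$$0\le\psi_{ij}(w)\le C2^{j/2}\lambda_i\{a\cdot w>c_02^j\},\qquad\psi_{ij}(2^je_i)\ge c2^{j/2}.$$
Since $h_1h_2$ has constant sign, linkage and (2) give
$$\sum_j\psi_{1j}(w)\psi_{2j}(w')\le C\int_0^\infty\lambda_1\{a\cdot w>t\}\,\lambda_2\{a\cdot w'>t\}\,dt\le C\big|\mathbb E[W_1(w)W_2(w')]\big|. \tag{12}$$

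Now build the $M$ leaders' fields from independent noises, and reweight their joint law by
$$L_\eta=(1-\eta^2)^{-n/2}\exp\Big\{\frac{2\eta Z_1\cdot Z_2-\eta^2|Z_1|^2-\eta^2|Z_2|^2}{2(1-\eta^2)}\Big\}.$$
The result is a Gaussian law under which each field keeps its distribution. The only cross-covariance is $\eta\sum_j\psi_{1j}(w)\psi_{2j}(w')$. Under this law, $\bigcap_iA_i$ has probability
$$\widehat{\mathbb E}[L_\eta]\prod_i\mathrm{Prob}(A_i), \tag{13}$$
where under $\widehat{\mathbb E}$ the vectors $Z_1,Z_2$ are independent and $Z_i$ is conditioned on $A_i$.

Let $|\eta|$ be small. By (12) and Slepian's inequality [14], (13) is a lower bound for $p(2^{-n})$ if the jumps are concordant and $\eta>0$. It is an upper bound if they are discordant and $\eta<0$.

*Step 3: conditional means.* Let $\bar Z_i=\mathbb E[Z_i\mid A_i]$. We claim that $\bar Z_1\cdot\bar Z_2\ge cn$.

Write $Z=Z_{ij}$ and $F(z)=\mathrm{Prob}(A_i\mid Z=z)/\mathrm{Prob}(A_i)$. Since $\psi_{ij}\ge0$, the function $F$ is nondecreasing. Consequently $F(0)\le2$ and
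$$\bar Z_{ij}=(2\pi)^{-1/2}\int e^{-z^2/2}\,dF(z)\ge0.$$

The variables $U_j=2+2^{-j/2}W_i(2^je_i)$ are nonnegative on $A_i$. Their sum is Gaussian with mean $2n$ and variance $O(n)$. By (8) and (10), its conditional mean is $O(n)$. Hence $\mathbb E[U_j\mid A_i]\le C$ for at least $2n/3$ indices $j$.

Fix such an index. If $W_i-\tau\psi_{ij}$ satisfies the inequalities in (11), with $\tau>0$, then $A_i$ occurs and $U_j\ge c\tau$. By Markov's inequality, $\mathbb E F(Z-\tau)\le\frac12$ for a sufficiently large constant $\tau$. Splitting the next integral at $-T$ gives
$$\tfrac12\le\int\mathrm{Prob}\{z\le Z<z+\tau\}\,dF(z)\le2\,\mathrm{Prob}\{Z<\tau-T\}+\tau e^{\tau T}\bar Z_{ij}.$$
For large $T$ this yields $\bar Z_{ij}\ge c$. At least $n/3$ indices qualify for both leaders, which proves the claim.

*Step 4: conclusion.* We have $\widehat{\mathbb E}e^{|Z_i|^2/4}\le2^{n/2}/\mathrm{Prob}(A_i)\le e^{Cn}$. Hence $\widehat{\mathbb E}|Z_i|^2\le Cn$, and $\widehat{\mathbb E}e^{\tau|Z_i|^2}\le e^{C\tau n}$ for $0\le\tau\le\frac14$. For small $\eta>0$, Jensen's inequality and Step 3 give
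$$\log\widehat{\mathbb E}L_\eta\ge(c\eta-C\eta^2)n.$$

For the other direction, note that $A_i$ is convex. The conditional law of $Z_i$ therefore has a log-concave density with respect to the standard normal law. The Brascamp–Lieb variance inequality [2], applied to its exponential tilts, gives $\widehat{\mathbb E}e^{v\cdot Z_i}\le e^{v\cdot\bar Z_i+|v|^2/2}$. Put $\eta'=\eta/(1-\eta^2)$. Integrating first in $Z_2$ and then using the Cauchy–Schwarz inequality, we obtain
$$\widehat{\mathbb E}L_{-\eta}\le e^{C\eta^2n}\,\widehat{\mathbb E}e^{-\eta'Z_1\cdot\bar Z_2+\eta'^2|Z_1|^2/2}\le e^{-\eta'\bar Z_1\cdot\bar Z_2+C\eta^2n}\le e^{-(c\eta-C\eta^2)n}.$$
Fix a small $\eta$ and insert these bounds in (13). Since $p$ is monotone, dyadic values of $\delta$ suffice to compute $\beta$. ■

### 4.3. *The existence threshold*

To construct equilibria, we group the scenarios by the distance of their jump from a candidate point. We then ask each group to discourage deviations of the corresponding length. The next lemma bounds the cost of this requirement for one group. Write $W^{(r,r']}$ for the field built from the noise in $\{r<|t|\le r'\}$.

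**Lemma 4.4** *Let Assumption 2.2 and (P) hold, and let $\beta<\beta'<\infty$. There are $\Lambda\ge2$, $\kappa\ge1$ and $\epsilon_0>0$ with the following property. Put $b(r)=-\kappa\Lambda^{-1/2}$ for $r<\frac12$ and $b(r)=2\kappa$ for $r\ge\frac12$. For bounded $Y:\mathbb R^m\to\mathbb R^M$ define*
$$\Phi(Y)=\min\Big\{1,\ \epsilon_0^{-1}\Big(\inf_{i,\ w\in E_i,\ |e|\le\epsilon_0}\big[Y_i(w+e)-b(|w|)\big]\Big)^+\Big\}.$$
*Then $\mathbb E\,\Phi(W^{(1/\Lambda,1]})>\Lambda^{-\beta'}$.*

*Proof* Choose $\beta_1>\beta$ and $\epsilon>0$ with $\beta_1<(1-2\epsilon)\beta'$. For infinitely many $n$, the intersection of the events (11) has probability at least $2^{-\beta_1n}$.

Put $S_j=2^{-j/2}\sup_u|W^{(0,2^j]}(u)|$. Then $S_j\le\sum_{l\le j}2^{(l-j)/2}T_l$, where the variables $T_l=2^{-l/2}\sup_u|W^{(2^{l-1},2^l]}(u)|$ are independent and identically distributed. They have Gaussian tails, being suprema of Gaussian processes indexed by a bounded VC class. Hence $\mathbb E\exp(\sum_{j=0}^nS_j)\le e^{Cn}$. For a large constant $C_1$, we thus have $\sum_{j=0}^n S_j\le C_1n$ outside an event of probability $2^{-\beta_1n-1}$.

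This bound on the sum forces $S_{j_1},S_{j_2}\le C_2:=C_1/\epsilon$ for some $j_1\in[0,\epsilon n]$ and $j_2\in[(1-\epsilon)n,n]$. So for some deterministic pair $j_1,j_2$, these two inequalities and (11) hold together with probability at least $2^{-\beta_1n-1}/(n+1)^2$.

Set $\Lambda=2^{j_2-j_1}$ and rescale by $2^{j_2}$. Noise with $|t|>|w|$ does not affect $W(w)$. Hence, with at least the same probability, $Y=W^{(1/\Lambda,1]}$ satisfies, for all $i$ and $w\in E_i$,
$$Y_i(w)\ge-(C_2+1)\Lambda^{-1/2}-|w|\quad\text{if }|w|\le1,\qquad Y_i(w)\ge-2C_2\quad\text{always}.$$

Put $\kappa=C_2+3$, and add a large constant multiple of the function in Lemma 4.3 with $\delta=1/\Lambda$. For large $n$, the remaining range $|w|<C/\Lambda$ has $|w|\le\Lambda^{-1/2}$. Thus the translated field satisfies $Y_i(w)\ge b(|w|)+\Lambda^{-1/2}$ for all $i$ and $w\in E_i$. By (9), this has probability at least $2^{-\beta_1n-o(n)}$, which exceeds $\Lambda^{-\beta'}$ for large $n$.

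Fix such an $n$. The field $Y$ is uniformly continuous in its $L^2$ semimetric, which is at most $C|u-u'|^{1/2}$. It is therefore uniformly continuous on $\mathbb R^m$, and the assertion holds for small $\epsilon_0$. ■

For the next two lemmas, let Assumption 2.2 and (P) hold, and fix $\beta<\beta'<m$. Take $\Lambda,\kappa,\epsilon_0$ and $\Phi$ from Lemma 4.4, and put $p_*=\Lambda^{-\beta'}$. Note that $\Phi$ is Lipschitz in the supremum norm.

Given constants $\rho\ge1$, $K\ge\max(4,1/\epsilon_0)$ and $0<\epsilon_1\le1/(2\Lambda)$, put $r_l=\rho s\Lambda^{-l}$. Define $n$ by $K\le Nr_n<K\Lambda$. For $u$ in the ball $\mathcal B=\{|u|\le\epsilon_1r_0\}$, define sets of pairs $(\omega,t)$ by
$$\mathcal S_0(u)=\{|t|\le r_0\},\qquad\mathcal S_l(u)=\{|t-a\cdot u|\le r_l\}\quad(l\ge1),\qquad\mathcal A_l(u)=\mathcal S_l(u)\setminus\mathcal S_{l+1}(u).$$
For $l<n$ put
$$Y_u^l(w)=(Nr_l)^{-1/2}\big[I(\mathcal A_l(u);u+r_lw)-I(\mathcal A_l(u);u)\big].$$

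Suppose that each $u\in\mathcal B$ is assigned, measurably, a *core event* $\mathcal C(u)$ determined by the scenarios with $d(u,\xi)\le r_n$. We require its probability in the Poisson model to be bounded away from zero, uniformly in $u$ and large $N$. Call $u$ *good* if $\mathcal C(u)$ occurs and $\Phi(Y_u^l)>0$ for all $l<n$.

We find good points by a multiscale second-moment method of the kind used for exceptional points of Brownian motion; see, for example, [4]. The additional difficulty here is that one hyperplane can pass close to two distant candidates.

**Lemma 4.5** *Fix $\rho$. Let $K$ be sufficiently large and $\epsilon_1$ sufficiently small. In the Poisson model, with probability at least $c$ for all large $N$, there are at least $cN^{2(m-\beta')/3}$ good points at mutual distances at least $r_n$.*

*Proof* By (4), $Y_u^l$ converges in law to $W^{(1/\Lambda,1]}$ along every sequence with $N\to\infty$, $Nr_l\to\infty$ and $|u|/r_0\to0$. Hence, for large $K$ and $N$ and small $\epsilon_1$, we have $\mathbb E\Phi(Y_u^l)\ge p_*$ for all $u\in\mathcal B$ and $l<n$.

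*Step 1: shared scenarios.* Let $1\le j<l<n$. Consider the part of $Y_u^l$ which comes from $\mathcal A_l(u)\cap\mathcal S_l(u')$. Let $S_{jl}(u)$ be the supremum of its uniform norm over all $u'\in\mathcal B$ with $|u'-u|>r_{j+1}$.

On this intersection $|a\cdot(u-u')|\le2r_l$. By Assumption 2.2(a), its intensity is at most $CNr_l\Lambda^{-\alpha(l-j)}$. Since $Nr_l\ge\Lambda^{n-l}$, inequality (5) gives
$$\mathbb ES_{jl}(u)\le Ce_{jl}^2,\qquad e_{jl}:=\Lambda^{-\alpha(l-j)/8}+\Lambda^{-\alpha(n-l)/8}. \tag{14}$$

Call level $l$ *regular* at $u$ if $S_{jl}(u)\le K_1j^2e_{jl}$ for all $1\le j<l$. This depends only on the scenarios in $\mathcal A_l(u)$. We have $\sum_le_{jl}\le C$. By Markov's inequality, we can choose $K_1$ so that the probabilities of irregularity, summed over $l$, are at most $p_*/2$.

Define
$$G_l(u)=\frac{\Phi(Y_u^l)\,\mathbf 1_{\{l\text{ regular at }u\}}}{\mathbb E\Phi(Y_u^l)},\qquad Z=\frac1{\mathrm{vol}\,\mathcal B}\int_{\mathcal B}\mathbf 1_{\mathcal C(u)}\prod_{l<n}G_l(u)\,du .$$
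Then $G_l\le1/p_*$, $\mathbb EG_l\le1$ and $\prod_l\mathbb EG_l\ge\frac12$. For fixed $u$, the factors in the integrand depend on disjoint sets of scenarios. Thus $\mathbb EZ\ge c$.

*Step 2: the second moment.* Fix $u,u'\in\mathcal B$. Let $j\ge1$ be the largest index below $n$ with $|u-u'|\le r_j$. Bound both core indicators by one. Bound $G_{j-1}(u)$, $G_j(u)$ and all $G_l(u')$ with $l\le j$ by $1/p_*$.

For $j<l<n$, let $\widetilde Y_u^l$ be the part of $Y_u^l$ which comes from $\mathcal A_l(u)\setminus\mathcal S_l(u')$. By regularity and the Lipschitz property of $\Phi$,
$$G_l(u)\le\frac{\Phi(\widetilde Y_u^l)+Cj^2e_{jl}}{\mathbb E\Phi(Y_u^l)}.$$
By (14), the right-hand side has mean at most $1+Cj^2e_{jl}$. Bound $G_l(u')$ in the same way, with $u$ and $u'$ exchanged.

The sets $\mathcal A_l(u)\setminus\mathcal S_l(u')$ and $\mathcal A_{l'}(u')\setminus\mathcal S_{l'}(u)$, for $l,l'>j$, are pairwise disjoint. Indeed, $\mathcal A_{l'}(u')\subset\mathcal S_l(u')$ when $l'\ge l$, and the other case is symmetric. All these sets lie in $\mathcal S_{j-1}(u)$, which is disjoint from $\mathcal A_l(u)$ for $l\le j-2$. The remaining factors are therefore independent, and
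$$\mathbb E\prod_{l<n}G_l(u)G_l(u')\le p_*^{-j-3}\prod_{j<l<n}(1+Cj^2e_{jl})^2\le Cp_*^{-j}e^{C\log^2(j+1)}.$$
The last inequality uses $\sum_{g\ge1}\log(1+T\Lambda^{-\alpha g/8})\le C(1+\log T)^2$ for $T\ge1$.

The pairs with a given $j$ form a fraction at most $C\Lambda^{-mj}$ of $\mathcal B^2$. Therefore
$$\mathbb EZ^2\le C\sum_{j\ge1}\Lambda^{-(m-\beta')j}e^{C\log^2(j+1)}\le C.$$

*Step 3: counting.* The Paley–Zygmund inequality gives $\mathrm{Prob}\{Z\ge c\}\ge c$. The integrand of $Z$ is at most $p_*^{-n}$ and vanishes outside the good set. On $\{Z\ge c\}$ the good set thus has volume at least $cp_*^nr_0^m$. A maximal $r_n$-separated subset has at least $c\Lambda^{(m-\beta')n}$ points, and $\Lambda^n$ is of order $N^{2/3}$. ■

**Lemma 4.6** *Choose $\rho$ sufficiently large, then $K$ sufficiently large and $\epsilon_1$ sufficiently small. With probability bounded away from zero for large $N$, the actual sample has the good points described in Lemma 4.5, and each such point $u$ has the following property. If $|x-u|\le1/N$ and $w\in E_i$ is feasible at $x$ with $|w|\ge r_n/2$, then*
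$$N[\vartheta_i^N(x+w)-\vartheta_i^N(x)]\ge\min\{0,\ \Delta-2\kappa\sqrt{Nr_n}\}, \tag{15}$$
*where $\Delta=I_i(\mathcal S_n(u);x+w)-I_i(\mathcal S_n(u);x)$.*

*Proof* Let $\mathcal O=\{|t|>r_0\}$. The function $I_i(\mathcal O;\cdot)$ is constant on the ball of radius $r_0$. Apply (5) on dyadic shells. For large $\rho$, the event
$$|I_i(\mathcal O;x')-I_i(\mathcal O;0)|\le c_*N|x'|^2/16\qquad\text{for all }i\text{ and }|x'|\le\varrho$$
has probability at least $1/2$ in the Poisson model. It is independent of the good set. Return to the actual sample, and intersect with the event of Lemma 4.1 for $\eta=1/(4\sqrt\Lambda)$ and the event (6) for $L=\log N$ and $\eta=c_*/16$. This loses only $o(1)$ in probability.

Let $u$ be good and $l<n$. The increment of $I_i(\mathcal A_l(u);\cdot)$ from $x$ to $x+w$ is the $i$th component of $\sqrt{Nr_l}\,Y_u^l((w+x-u)/r_l)$. Also $|x-u|\le\epsilon_0r_l$. Hence this increment is

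- zero if $|w|<r_{l+1}/2$;
- at least $-\kappa\sqrt{Nr_{l+1}}$ for every $w\in E_i$;
- at least $2\kappa\sqrt{Nr_l}$ if $|w|\ge r_l/2$.

Let $\Sigma$ be the sum of these $n$ increments plus $2\kappa\sqrt{Nr_n}$. If $r_{l+1}/2\le|w|<r_l/2$ for some $l<n$, then $\Sigma\ge\kappa\sqrt{Nr_{l+1}}\ge\sqrt{N|w|/\Lambda}$. If $|w|\ge r_0/2$, then $\Sigma\ge0$.

The left side of (15) equals $\Delta-2\kappa\sqrt{Nr_n}$, plus $\Sigma$, plus the increments of $N\vartheta_i$, $I_i(\mathcal O;\cdot)$ and $R_i$. We use (7) and $|x|\le2\epsilon_1r_0$ in three ranges.

If $r_n/2\le|w|<r_0/2$, the last four terms total at least
$$\Big(\tfrac34\Lambda^{-1/2}-C\epsilon_1\rho^{3/2}\Big)\sqrt{N|w|}-C_0.$$
This is positive for small $\epsilon_1$ and large $K$.

If $r_0/2\le|w|\le\varrho/2$, they total at least
$$(\tfrac34c_*-C\epsilon_1)N|w|^2-\sqrt{N|w|}-C_0.$$
This is positive for large $\rho$ and small $\epsilon_1$, because $N|w|^2\ge(\rho/2)^{3/2}\sqrt{N|w|}$.

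If $|w|>\varrho/2$, then (6) and (7) show directly that the left side of (15) is at least $(c_*/2-o(1))N|w|^2$. ■

**Theorem 4.2** (Existence threshold) *Let Assumption 2.1 hold.*

(i) *If $\beta>m$ and $\varepsilon_N=o(N^{-2/3})$, the probability that the sampled game has an $\varepsilon_N$-equilibrium tends to zero.*

(ii) *Let Assumption 2.2 and (P) hold, and let $\beta<\beta'<m$. There are $c,C>0$ such that, for all large $N$, with probability at least $c$ the sampled game has at least $N^{2(m-\beta')/3}$ points which are $(C/N)$-equilibria and lie at mutual distances at least $1/N$.*

*Proof* (i) An equilibrium of the limit game satisfies the inequalities in Lemma 4.2 with $U=\mathbb R^m$. If one existed with positive probability, we would have $\beta\le m$. Thus $\min\Gamma>0$ almost surely, and Proposition 4.1 gives the assertion.

(ii) Let $\mathcal C(u)$ be the event that no scenario has $d(u,\xi)\le r_n$. Its Poisson probability is at least $e^{-CK\Lambda}$. Take $x=u$ in Lemma 4.6. Then $\Delta\ge-CNr_n$, so no deviation with $|w|\ge r_n/2$ gains more than $C/N$. A shorter deviation meets no jump and gains at most $Cr_n=O(1/N)$. The constant factor in the count is removed by starting from a slightly smaller $\beta'$. ■

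### 4.4. *Exact Nash equilibria*

On a jump hyperplane, an optimist receives the smaller of the two adjacent values. We use this to place an exact equilibrium at the intersection of $m$ sampled hyperplanes. Define
$$g_i=-\int h_ia_i\,d\mu\in E_i .$$
Thus $g_i\neq0$ means that the jumps have a nonzero mean effect on leader $i$'s marginal cost.

**Theorem 4.3** *Let Assumptions 2.1 and 2.2 hold, and let $A$ be in general position. Suppose that all leaders are optimistic, each $f_i$ is continuously differentiable in $(x,y)$, and each $g_i$ is nonzero. If $\beta<\beta'<m$, then*
$$\liminf_{N\to\infty}\mathrm{Prob}\big\{\text{the sampled game has at least }N^{2(m-\beta')/3}\text{ Nash equilibria}\big\}>0 .$$

*Proof* By Lemma 2.1 the jumps are concordant, so (P) holds. Choose the normals so that $h\ge0$. We apply Lemma 4.6 with a new core event.

*Step 1: the slope between jumps.* For almost every $\xi$, the function $v_i(\cdot,\xi)$ is, near $0$, the minimum of finitely many $C^1$ functions. Separate the scenarios according to whether they jump between $0$ and $\tau w$, and let $\tau\downarrow0$. Two crossings have probability $O(\tau^2)$, so dominated convergence gives
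$$\nabla\vartheta_i(0)\cdot w=\mathbb E[v_i'(0,\xi;w)]+\int h_i\,a\cdot w\,d\mu,\qquad w\in\mathbb R^m.$$
The sum $v_i'(0,\xi;w)+v_i'(0,\xi;-w)$ is nonpositive and, by this identity, has mean zero. Hence the active gradients coincide almost surely, and $v_i(\cdot,\xi)$ is strictly differentiable at $0$. Since $\nabla_{x_i}\vartheta_i(0)=0$, we also get $\mathbb E\nabla_{x_i}v_i(0,\xi)=g_i$.

Given $\eta>0$, there is thus a fixed ball about $0$ on which $v_i(\cdot,\xi)$ minus its linearization is $\eta$-Lipschitz, except for a set of scenarios of probability at most $\eta$. The exceptional scenarios are uniformly Lipschitz between jumps. By the law of large numbers, the following holds with probability tending to one. For every segment $[x,x+w]$ in the ball of radius $\varrho$, with $w\in E_i$, the scenarios whose hyperplanes miss the segment contribute at least
$$Ng_i\cdot w-C\eta N|w| \tag{16}$$
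to $N[\vartheta_i^N(x+w)-\vartheta_i^N(x)]$.

*Step 2: finitely many types of jump.* A *type* is a point $(a,h)$ in the support of the image of $\mu$ under $\omega\mapsto(a,h)$.

For each $i$, draw an independent sequence of types from the normalized measure $h_i\mu$. By Assumption 2.2(a), almost surely any $m$ of all the vectors $a$ drawn are linearly independent. Likewise, no $m_i-1$ of the projections $a_i$ in sequence $i$ span a space containing $g_i$. The mean of these projections is a positive multiple of $-g_i$. It lies in the relative interior of the convex hull of their support, hence in the convex hull of finitely many of them. By Carathéodory's theorem, $-g_i$ is a strictly positive combination of $m_i$ linearly independent projections.

Fix such a choice for every $i$, and call the resulting $m$ types *primary*. If a nonzero $w\in E_i$ has $a\cdot w\le0$ for all primary types of leader $i$, then $g_i\cdot w>0$.

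Say that a type *blocks* a nonzero $w\in E_i$ if $h_i\ge2c_1$ and $a\cdot w\ge2c_1|w|$. We claim that there are $c_1>0$ and a finite list of types, including the primary ones, such that every unit vector $w\in E_i$ has both of the following properties.

(a) Either $g_i\cdot w\ge2c_1$, or a primary type blocks $w$.

(b) Either $\int h_i\,\mathrm{sgn}(a\cdot w)\min(\tau|a\cdot w|,1)\,d\mu\le-2c_1$ for all $\tau\ge\frac12$, or a listed type blocks $w$.

Property (a) follows by compactness. For (b), if $\mu\{h_i>0,\ a\cdot w>0\}>0$, then one type works on a neighbourhood of $w$. Otherwise $a\cdot w<0$ a.e. on $\{h_i>0\}$, and the first alternative holds on a neighbourhood of $w$ by dominated convergence. A finite cover of the unit sphere of each $E_i$ proves the claim.

Choose small disjoint neighbourhoods of the listed types, of radius less than $c_1$. Make them so small that every matrix of $m$ normals, one from each primary neighbourhood, has a uniformly bounded inverse. A simple scenario *has* a type if its pair $(a,h)$ lies in that neighbourhood. None of these choices depends on $K$.

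*Step 3: the core event.* Let $\mathcal C(u)$ be the event that the scenarios with $d(u,\xi)\le r_n$ are all simple and consist exactly of

- one *anchor* of each primary type, with $|t-a\cdot u|\le\epsilon_3/N$;
- $n_0$ *guards* of each listed type, with $\epsilon_2/N\le t-a\cdot u\le2\epsilon_2/N$.

The constants are chosen in the order $K,n_0,\epsilon_2,\epsilon_3$, the first two large and the last two small. The core has bounded total intensity. By (4), each required set has intensity bounded away from zero. Hence $\mathcal C(u)$ is an admissible core event.

For small $\epsilon_3$, the anchors' hyperplanes meet at a point $x$ with $|x-u|\le\epsilon_2/(2N)$. Every guard then satisfies
$$\frac{\epsilon_2}{2N}\le t-a\cdot x\le\frac{3\epsilon_2}N .$$
If a type blocks $w$ and $|w|>3\epsilon_2/(c_1N)$, the move from $x$ to $x+w$ crosses the hyperplanes of all its guards. We show that $x$ is a Nash equilibrium when $u$ is one of the good points of Lemma 4.6.

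*Step 4: long deviations.* Let $|w|\ge r_n/2$. The indicator $\mathbf 1_{\{t<a\cdot x\}}$ vanishes for every anchor and guard. Their uncentred contributions to $\Delta$ are therefore nonnegative. By (4), the expectation subtracted in $\Delta$ is
$$Nr_n\int h_i\,\mathrm{sgn}(a\cdot w)\min(|a\cdot w|/r_n,1)\,d\mu+O(1),$$
where the error bound is independent of $K$ once $N$ is large.

In the first case of (b), $\Delta\ge2c_1Nr_n-O(1)$. In the second, $\Delta\ge c_1n_0-CK\Lambda$. Taking $K$ and then $n_0$ large gives $\Delta\ge2\kappa\sqrt{Nr_n}$ in both cases. By (15), the deviation is not profitable.

*Step 5: short deviations.* Let $0<|w|<r_n/2$. Only the hyperplanes of anchors and guards can meet the segment. We bound their actual contributions to $N[\vartheta_i^N(x+w)-\vartheta_i^N(x)]$, for large $N$.

In general position, the solution set on an anchor's hyperplane is the union of its two one-sided limits. The optimistic value there is the smaller of the two adjacent values. So each anchor contributes at least $-C|w|$, and at least $c_1/2$ if its type blocks $w$.

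A guard can meet the segment only if $N|w|\ge\epsilon_2/2$. It then contributes at least $-C\varrho$, and $\varrho=o(N|w|)$. It contributes at least $c_1/2$ if its type blocks $w$ and $|w|>3\epsilon_2/(c_1N)$.

Combining these bounds with (16), for small $\eta$, the total is at least
$$Ng_i\cdot w-c_1N|w|$$
plus the positive contributions just listed. This is positive if $g_i\cdot w\ge2c_1|w|$.

Otherwise a primary type blocks $w$, by (a). The possible loss is at most $(|g_i|+c_1)N|w|$. If $|w|\le3\epsilon_2/(c_1N)$, the anchor covers this loss, provided $\epsilon_2$ is small. For longer $w$ the loss is at most $CK\Lambda$, and the $n_0$ guards cover it.

Thus $x$ is a Nash equilibrium. Good points at distance at least $r_n\ge4/N$ give distinct equilibria. As before, a slightly smaller $\beta'$ removes the constant factor in the count. ■

We can now state the result in terms of attitudes, without reference to $\beta$.

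**Theorem 4.4** *Let Assumptions 2.1 and 2.2 hold. Let $A$ be in general position, and suppose that two leaders are linked.*

(i) *Suppose that all leaders have the same attitude. There are $c,C>0$ such that, for all large $N$, with probability at least $c$ the sampled game has at least $N^c$ points which are $(C/N)$-equilibria and lie at mutual distances at least $1/N$.*

(ii) *Suppose that all leaders are optimistic, each $f_i$ is continuously differentiable in $(x,y)$, and each $g_i$ is nonzero. There is $c>0$ such that, for all large $N$, with probability at least $c$ the sampled game has at least $N^c$ exact Nash equilibria.*

(iii) *Suppose that $M=2$, with one optimist and one pessimist. For every $\varepsilon_N=o(N^{-2/3})$, the probability that the sampled game has an $\varepsilon_N$-equilibrium tends to zero.*

*Proof* Lemma 2.1 and Theorem 4.1 give $\beta<m$ in (i) and (ii), and $\beta>m$ in (iii). Concordance implies (P). Apply Theorems 4.2 and 4.3. ■

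**Remark 4.1** Assumption 2.2(a) cannot be dropped from the existence results. In Section 3, keep both suppliers optimistic but fix $B=(\frac14,\frac14)$. Then $W$ is a two-sided planar Brownian motion in the variable $u_1+u_2$, with correlation $r\in(0,1)$. Spitzer's estimate for exit from a wedge [15], applied to both time directions, and (9) give
$$\beta=\frac{\pi}{\arccos(-r)}\in(1,2).$$
Thus $\beta<m=2$. However, $W$ depends on only one variable, so Lemma 4.2 applies with $\dim U=1$ and excludes equilibria of the limit game. By Proposition 4.1, the probability that the sampled game has a Nash equilibrium tends to zero.

## 5. Concluding remarks

When the second stage has several equilibria, the true costs do not determine whether the sampled game can be solved. In Section 3, the same strongly monotone true game has sampled versions with polynomially many equilibria and sampled versions with none. The difference lies in how the leaders' costs jump together.

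The results also indicate which stopping tolerance a numerical method can meet. Under Assumption 2.1, Proposition 4.1 shows that an $\varepsilon_N$-equilibrium exists with probability tending to one whenever $N^{2/3}\varepsilon_N\to\infty$. If $\beta>m$, a tolerance of smaller order than $N^{-2/3}$ is unattainable with probability tending to one. Under the hypotheses of Theorem 4.4(ii), a bounded expected number of independent samples of size $N$ produces a game with an exact equilibrium.

Several questions remain open. We have not decided the critical case $\beta=m$. For $\beta<m$ we have bounded the existence probability away from zero, but have not identified its limit. Remark 4.1 shows that deterministic coupling needs a finer criterion. Finally, the proofs use an affine second stage, and nonlinear ones would require control of curved jump sets and of solution branches that are not Lipschitz.
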